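# A polylogarithmic bicriteria approximation for network design with port and bin packing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the backbone design problem of Kang, Park and Park. Link facilities must be installed in an undirected graph at minimum cost, so that no demand is split over parallel links and no node runs out of ports. We give a deterministic polynomial-time bicriteria algorithm. It allows any number of facility types and arbitrary edge-dependent costs, and it needs no divisibility of bandwidths or capacities.

No demand is split, the cost is at most $\alpha$ times the optimum, and a node with $d$ ports is asked for at most $\alpha(d+\hat\tau)$ ports. The factor $\alpha$ is the number of bandwidth classes times a polylogarithm of the numbers of nodes and demands. The term $\hat\tau$ is the most ports that any facility type needs to match the capacity of one largest link. The main tool is an uncrossing argument for node potentials.

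*Keywords:* Network design; Approximation algorithms; Port constraints; Bin packing; Buy-at-bulk; Telecommunications

## 1. Introduction

A backbone network carries leased connections, called virtual paths (VPs) in ATM, over links that come in standard rates. Faster links are usually cheaper per unit of bandwidth, so cost favors concentrating the traffic. Every link also occupies ports on the switches at its ends, and the limited supply of ports favors spreading the traffic out. In addition, a VP has to stay within a single link between two adjacent switches.

Kang, Park and Park [11] combined these requirements in the VP-based network design problem (VPNDP). For two facility types and divisible sizes, they gave an integer programming model and solved it on networks with up to ten nodes. They expected the problem to be harder without divisibility. We ask what can be guaranteed in polynomial time on networks of any size, with neither restriction.

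An instance has an undirected graph $G=(V,E)$ with $d_v$ ports at each node $v$, and a set $F$ of facility types. A link of type $f$ has capacity $b_f$ and takes $\tau_f\ge 1$ ports at each end. The largest capacity is $b_1$. On edge $e$, type $f$ is either unavailable or costs $c_f^e\ge0$ per link. There are $k$ VPs. VP $i$ has distinct ends $s_i,t_i$ and a bandwidth $a_i$ from a set $T$ of positive integers.

A *design* installs links, routes each VP on a path, and assigns the VP to one link on each edge of that path. The bandwidths assigned to a link may not exceed its capacity. This is the *bin packing constraint*. The design is *feasible* if it also uses at most $d_v$ ports at each node $v$, which is the *port constraint*. VPNDP asks for a feasible design of minimum cost $Z_{IP}$.

The reduction in [11, Appendix A.1] shows that deciding whether $Z_{IP}=0$ is NP-hard. Unless P = NP, a polynomial algorithm with any finite cost ratio must therefore be allowed extra ports. All logarithms below are binary unless a base is shown. Put

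$$N=|V|+k+1,\qquad q=\min\Big\{|T|,\ |F|+\log\frac{\max T}{\min T}\Big\},\qquad \hat\tau=\max_{f\in F}\frac{\tau_f\,b_1}{b_f}.$$

Let $Z_{LP}\le Z_{IP}$ be the value of the linear programming (LP) relaxation in Section 2.

**Theorem 1.** *There is a deterministic algorithm that either proves an instance of VPNDP infeasible, or finds a design that costs at most $\alpha Z_{LP}$ and uses at most $\alpha(d_v+\hat\tau)$ ports at each node $v$, where*

$$\alpha=O(q\log^5N\,\log\log N).$$

*Its running time is polynomial in the input length and $k$. If the numbers of identical VPs are given in binary, the time can be made polynomial in the input length alone, with a further factor $O(\log N)$ in $\alpha$.*

**Proof.** See Appendix A.1. □

In the networks of [11], ports are proportional to capacity, so $\hat\tau=\tau_1$. In that setting the port bound is at most $2\alpha d_v$ at every node that can terminate one largest link.

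To our knowledge, no approximation guarantee was known for VPNDP. Three related problems have been studied separately.

The first is network loading [14], or buy-at-bulk design, which has no port constraint. Chekuri et al. [6] obtained a polylogarithmic ratio for edge-dependent costs. Chekuri and Jain [7] obtained one relative to an LP, and Gholami and Hajiaghayi [8] reached a logarithmic ratio. Andrews [2] excluded a ratio $O(\log^{1/2-\eta}|V|)$ for every $\eta>0$, unless NP has randomized quasi-polynomial algorithms. These algorithms do not limit the number of links at a node.

The second is degree-bounded Steiner forest [13]. It has port limits, but its links have unlimited capacity.

The third is design with hard capacities that are all equal. Polylogarithmic cost and congestion are known for edge capacities [3,4], and for node capacities with node costs [12]. These models have no choice among link sizes.

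VPNDP contains the first two problems and the edge version of the third. Theorem 1 does not improve the ratios for these special cases. Its contribution is to handle economies of scale, degrees and congestion together.

The main difficulty is to connect many pairs by short paths in a subgraph of small degree. This question also arises in multicast scheduling. There Nikzad and Ravi [15] lost a factor $2^{\tilde O(\sqrt{\log k})}$ in general graphs. Iglesias et al. [10] obtained a polylogarithmic factor in planar and minor-free graphs by recursing on path separators.

We also recurse, losing a little flow at each level as in [10], but we replace separators by node potentials. Each demand receives a potential from a linear program, and these potentials can be uncrossed like minimum cuts [9]. This gives a cheap tree with short paths that serves a set of demands, called a junction tree in [6]. Our tree also uses few ports. We then follow the cluster-and-connect plan of Krishnaswamy et al. [12], with their sampling step replaced by a capacitated form of the greedy spanner [1].

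Section 2 gives the relaxation and treats the bin packing constraint. Section 3 introduces prices for the ports. Section 4 constructs the trees, and Section 5 presents the algorithm. Section 6 shows the limits of the relaxation, and Section 7 contains concluding remarks.

## 2. Modeling the network design problem

### 2.1. The relaxation

An *option* $g=(e,f)$ is an edge together with a facility type available on it. It inherits a cost $c_g$, a capacity $b_g$ and a port number $\tau_g$. Let $A$ be the set of options, and let $\delta(v)$ be the set of options at $v$. All paths and trees lie in the multigraph $(V,A)$.

A *flow* for VP $i$ is a nonnegative weighting of simple $s_i$–$t_i$ paths. We write $\phi^i_g$ for the weight passing through $g$. The relaxation is

$$\text{(LP)}\qquad \min\ \sum_{g\in A}c_gy_g$$

subject to

$$\phi^i\text{ is a unit flow on the options with } b_g\ge a_i\qquad\forall i,\tag{1}$$

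$$\phi^i_g\le y_g\qquad\forall i,\ g\in A,\tag{2}$$

$$\sum_i a_i\phi^i_g\le b_gy_g\qquad\forall g\in A,\tag{3}$$

$$\sum_{g\in\delta(v)}\tau_gy_g\le d_v\qquad\forall v\in V.\tag{4}$$

Every feasible design satisfies (1)–(4), with $y_g$ its number of links of option $g$. The program can be solved in its arc form. Each flow can then be decomposed into at most $|A|$ paths after cycles are removed.

### 2.2. Bin packing constraint

We give each class of similar bandwidths its own links. If the largest bandwidth in a class is $a$, then any $\lfloor b_g/a\rfloor$ VPs of the class fit in one link of option $g$. Within a class it therefore suffices to count VPs, which leads to the following problem.

A *normalized instance* on $(V,A)$ has at most $N$ demands, each with distinct ends and a unit flow $\phi^i$. It also has an integer $B\ge1$, rational capacities $0<u_g\le B$, a positive vector $x\in\mathbb Q^A$, and nonnegative vectors $r_j\in\mathbb Q^A$ for $j\in V\cup\{0\}$. They satisfy

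$$\phi^i_g\le x_g,\qquad \sum_i\phi^i_g\le u_gx_g,\qquad r_j\cdot x\le1,\tag{5}$$

$$r_{vg}\le u_g/B\ \text{ for } g\in\delta(v),\qquad r_{vg}=0\ \text{ for } g\notin\delta(v).\tag{6}$$

The vector $r_0$ measures cost, and $r_v$ measures ports at $v$. For $z\ge0$ put $\|z\|=\max_j r_j\cdot z$. We abbreviate

$$\Gamma=\log^2N\,\log\log N.$$

**Theorem 2.** *In a normalized instance, one can choose a path for each demand with the following property. If $\nu_g$ of the paths use $g$, then the vector $z_g=\lceil\nu_g/u_g\rceil$ satisfies $\|z\|=O(\Gamma\log^3N)$. The running time is polynomial in the size of the instance and $\log N$.*

Sections 3–5 prove Theorem 2 for a fixed normalized instance.

## 3. Port constraint

We control the ports by exponential prices, as is standard in online routing [5].

An *account* has a base vector $w^0\ge0$ and a limit $M>0$. It receives nonnegative vectors $z^1,z^2,\dots$, called *entries*. Each entry must satisfy $r_v\cdot z^n\le M$ for all $v\in V$. Before entry $n$, the *price vector* is

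$$w^n=w^0+\sum_{v\in V}p^n_vr_v,\qquad\text{where}\quad p^n_v\propto\prod_{n'<n}\Big(1+\frac{r_v\cdot z^{n'}}M\Big),\quad\sum_vp^n_v=1.$$

The *price* of the entry is $w^n\cdot z^n$. If $w^0=r_0$, then $w^n\cdot z\le2\|z\|$ for all $z\ge0$. In particular, $w^n\cdot x\le2$.

**Lemma 1.** *If the entries have sum $z$ and total price $P$, then $w^0\cdot z\le P$, and $r_v\cdot z\le M\log|V|+2P$ for all $v\in V$.*

**Proof.** The first bound holds because $w^n\ge w^0$. For the second, put $\Pi^n=\sum_v\prod_{n'\le n}(1+r_v\cdot z^{n'}/M)$. Then $\Pi^0=|V|$ and $\Pi^n\le\Pi^{n-1}(1+w^n\cdot z^n/M)$. Since $2^t\le1+t$ on $[0,1]$, we get $2^{r_v\cdot z/M}\le|V|e^{P/M}$. □

## 4. Tree generation

The following theorem is the main step of the algorithm. For a set $S$ of options, $w(S)$ denotes $\sum_{g\in S}w_g$.

**Theorem 3.** *Let $w,\ell\in\mathbb Q^A$ be nonnegative, and let $L>0$. Suppose that each of $m\ge1$ demands has a flow of value at least $1/2$ that is bounded by $x$ and uses only paths of $\ell$-length at most $L$. In polynomial time one can find a nonempty set $J$ of these demands, and a tree $S$ containing both ends of each demand in $J$, such that*

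1. *the $\ell$-diameter of $S$ is $O(\Gamma L)$;*
2. *$r_v(S)=O(\Gamma\log N)$ for all $v\in V$;*
3. *$w(S)=O(\Gamma\log^2N)\,(w\cdot x)\,|J|/m$.*

**Proof.** See Appendix A.2. □

Each flow is bounded by $x$ individually, and their sum may be far larger. The rest of this section develops the tools for the proof. Fix

$$D=\lceil\log_{4/3}N\rceil,\qquad\varepsilon=\frac1{4D},\qquad\rho=4D\lceil\log D\rceil,\qquad R=240\rho L.$$

Note that $\rho D=O(\Gamma)$.

### 4.1. Potentials

Let $U\subseteq V$, and let $A(U)$ be the set of options with both ends in $U$. Let $I$ be a nonempty set of demands with ends in $U$. For $h:U\to\mathbb R$, let $\Delta_gh$ be the absolute difference of $h$ at the ends of $g$. Define

$$\mathcal E(h)=\sum_{g\in A(U)}x_g(\Delta_gh-\ell_g)^+,\qquad\bar h=\frac1{|I|}\sum_{j\in I}h(s_j),\qquad\Phi(h)=\mathcal E(h)-\frac{\varepsilon L}{R}\,\bar h.$$

We call $\mathcal E(h)$ the *excess* of $h$. It is unchanged if $h$ is negated or shifted by a constant, and truncating $h$ to an interval cannot increase it. Writing $\vee$ and $\wedge$ for pointwise maximum and minimum, we also have

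$$\mathcal E(h\vee h')+\mathcal E(h\wedge h')\le\mathcal E(h)+\mathcal E(h').\tag{7}$$

To see this, consider one option. If the same function is the larger at both ends, the terms on the two sides agree. Otherwise, the signed differences of $h\vee h'$ and $h\wedge h'$ lie between those of $h$ and $h'$ and have the same sum. Convexity of $t\mapsto(|t|-\ell_g)^+$ then gives (7).

For $i\in I$, minimize $\Phi$ over

$$\mathcal H_i=\{h:U\to[0,R]\ :\ h(s_i)=0\}.$$

By (7), the minimizers are closed under $\vee$. Hence the minimizer with the largest sum of values dominates all the others. Call it $h_i$. It is found by solving two linear programs.

**Lemma 2.** *For all $i,j\in I$ and $v\in U$:*

*(a) $\mathcal E(h_i)\le\varepsilon L$;*

*(b) $h_i(v)\le h_i(s_j)+h_j(v)$;*

*(c) $\min\{h_i(s_j),h_j(s_i)\}\le h_i(v)+h_j(v)$.*

**Proof.** Part (a) follows from $\Phi(h_i)\le\Phi(0)=0$ and $\bar h_i\le R$.

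For (b), put $c=h_i(s_j)$ and

$$h'=h_i\wedge(h_j+c)\in\mathcal H_i,\qquad h''=(h_i-c)\vee h_j\in\mathcal H_j.$$

Then $h''+c=h_i\vee(h_j+c)$, and so $h'+h''=h_i+h_j$. By (7), $\Phi(h')+\Phi(h'')\le\Phi(h_i)+\Phi(h_j)$. Both new functions are therefore minimizers. Hence $h''\le h_j$, which gives (b).

For (c), put $c=\min\{h_i(s_j),h_j(s_i)\}$ and

$$h'=h_i\vee(c-h_j)\in\mathcal H_i,\qquad h''=h_j\vee(c-h_i)\in\mathcal H_j.$$

Now $c-h''=h_i\wedge(c-h_j)$, so (7) gives $\mathcal E(h')+\mathcal E(h'')\le\mathcal E(h_i)+\mathcal E(h_j)$. Also $h'\ge h_i$ and $h''\ge h_j$, so the sum of the values of $\Phi$ again does not increase. Thus $h'$ is a minimizer and $h'\le h_i$, which gives (c). □

### 4.2. Central and peripheral demands

Call $i\in I$ *central* if $\bar h_i\le R/3$, and *peripheral* otherwise. The next two lemmas show that central demands are well connected to each other, while peripheral demands can be separated.

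**Lemma 3.** *If $i$ and $j$ are central and $h:U\to\mathbb R$ has $|h(s_i)-h(s_j)|\ge R$, then $\mathcal E(h)\ge\varepsilon L/6$.*

**Proof.** After shifting, truncating and possibly negating $h$, we may assume that $h\in\mathcal H_i$ and $R-h\in\mathcal H_j$. One of these two functions has mean at least $R/2$, so its value of $\Phi$ is at most $\mathcal E(h)-\varepsilon L/2$. By centrality, the minimum of $\Phi$ over either set is at least $-\varepsilon L/3$. □

The *region* of demand $i$ is $Z_i=\{v\in U:h_i(v)\le2L\}$. The *overlap graph* has the peripheral demands as vertices, and two of them are adjacent if their regions intersect.

**Lemma 4.** *Every ball of radius $\rho$ in the overlap graph contains fewer than $3|I|/4$ demands.*

**Proof.** Let $i$ be the center of the ball. We claim that every $j$ at distance $n$ from $i$ has a peripheral *witness* $l$ with

$$h_l(s_i)+h_l(s_j)\le4nL.$$

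For $n=0$ take $l=i$. Now let $l$ be a witness for $j$, let $j'$ be a neighbor of $j$ at distance $n+1$, and take $v\in Z_j\cap Z_{j'}$. Lemma 2(b) gives $h_l(v)\le h_l(s_j)+2L$. By Lemma 2(c), one of $h_l(s_{j'})$ and $h_{j'}(s_l)$ is at most $h_l(s_j)+4L$. In the first case $l$ is a witness for $j'$. In the second case $j'$ is its own witness, because $h_{j'}(s_i)\le h_{j'}(s_l)+h_l(s_i)$. This proves the claim.

Put $\theta=4\rho L=R/60$. Let $Y$ be the set of peripheral $l$ with $h_l(s_i)\le\theta$. By Lemma 2(c) with $v=s_i$, each pair in $Y$ can be oriented as $l\to l'$ with $h_l(s_{l'})\le2\theta$. This gives a tournament. A vertex $l^*$ of maximum outdegree in a tournament reaches every other vertex by at most two arcs. Applying Lemma 2(b) along these arcs and then through the witness, we get $h_{l^*}(s_j)\le5\theta=R/12$ for every $j$ in the ball.

If the ball contained at least $3|I|/4$ demands, then $\bar h_{l^*}\le\frac34\cdot\frac R{12}+\frac R4<\frac R3$. This is impossible, since $l^*$ is peripheral. □

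### 4.3. Path identification

A lower bound on the excess, such as that of Lemma 3, yields paths that are both short and cheap.

**Lemma 5.** *Let $X\subseteq U$ have $n\ge2$ nodes, and let $R',\sigma>0$. Suppose that every function differing by at least $R'$ on two nodes of $X$ has excess at least $\sigma$. Let $w'\ge0$ satisfy $\sum_{g\in A(U)}w'_gx_g\le2$. Then shortest path computations in $(U,A(U))$ give a simple path $Q$ between two distinct nodes of $X$ with*

$$\ell(Q)<2R',\qquad w'(Q)<\frac{10R'}{n\sigma}.$$

**Proof.** Put $\mu=n\sigma/5$, and measure distances with the lengths $\ell+\mu w'$. It suffices to find two nodes of $X$ at distance less than $2R'$.

Suppose there are none. For $v\in X$ let $h^v=\min\{R',\operatorname{dist}(v,\cdot)\}$. Each $h^v$ has excess at least $\sigma$. At any node, at most one of these functions is smaller than $R'$. Hence an option $g$ contributes to the excess of at most two of them, and it contributes at most $\mu w'_gx_g$ to each. This gives $n\sigma\le4\mu$, a contradiction. □

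## 5. Algorithmic framework

### 5.1. Overview

The algorithm works in rounds. A round starts with $\kappa$ unrouted demands and routes at least $\kappa/4$ of them. Conditions (5) and (6) continue to hold for the demands that remain.

A round has two stages. The first routes small sets of demands in trees, and gathers ends of other demands into clusters of $B$ ends. The second joins the clusters by trunks that can carry $B$ demands each.

Each round opens three new accounts with base $r_0$. The *tree account* has as its limit the bound $O(\Gamma\log N)$ in Theorem 3(2). The *load account* and the *trunk account* have limit 2.

The *load vector* of a family of paths has, in coordinate $g$, the number of paths through $g$ divided by $u_g$. A simple path uses at most two options at any node. By (6), the load vector of at most $B$ simple paths therefore respects the limit 2.

### 5.2. Clustering

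At the start of a round, all $2\kappa$ demand ends are *open*. Ends of different demands are counted separately, even if they lie at the same node. A demand is *pending* if it has an open end. While more than $\kappa/2$ demands are pending, we perform the following step.

Let $w$ and $w'$ be the current price vectors of the tree and load accounts, and put $\ell_g=w'_g/u_g$. By (5),

$$\sum_i\ell\cdot\phi^i\le w'\cdot x\le2.$$

So $m\ge\kappa/4$ pending demands have $\ell\cdot\phi^i\le8/\kappa$. Each of them sends at least half of its flow on paths of length at most $L=16/\kappa$. Theorem 3 gives a set $J$ and a tree $S$ of $\ell$-diameter $O(\Gamma/\kappa)$ with

$$w(S)=O(\Gamma\log^2N)\,|J|/\kappa.$$

*Case $|J|<B$.* Route the demands of $J$ in $S$ and close their ends. Enter the incidence vector of $S$ in the tree account, and the load vector of the routes in the load account.

*Case $|J|\ge B$.* Choose one open end of each demand in $J$. List these ends in the order in which they are met by a closed walk that traverses every option of $S$ twice. Cut the list into $\lfloor|J|/B\rfloor\ge|J|/(2B)$ consecutive groups of exactly $B$ ends, and ignore the remainder. The groups are spanned by nonoverlapping segments of the walk. Hence one group is spanned by a subtree $S'$ with

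$$w(S')\le4B\,w(S)/|J|.$$

Make this group a *cluster*, close its ends, and choose any node of $S'$ as its *hub*. Each of the $B$ ends receives an *access path* to the hub in $S'$. Enter the incidence vector of $S'$ in the tree account, and the load vector of the access paths in the load account.

In both cases the entries respect the limits. For each end closed, the price is $O(\Gamma\log^2N/\kappa)$ in the tree account and $O(\Gamma/\kappa)$ in the load account. At most $2\kappa$ ends are closed. By Lemma 1, the sums of the entries satisfy

$$\|z^{\rm tree}\|=O(\Gamma\log^2N),\qquad\|z^{\rm load}\|=O(\Gamma).\tag{8}$$

The number of clusters is $p\le2\kappa/B$.

### 5.3. Trunks

A demand is *waiting* if it is unrouted and both its ends belong to clusters. A *trunk* joins two distinct clusters by a simple path between their hubs. It is *free* while it carries fewer than $B$ demands. Put $H=2\lceil\log(2\kappa)\rceil$. While more than $\kappa/4$ demands are waiting, we apply the first of the following rules that is applicable.

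1. If the clusters of some waiting demand coincide, or are connected by a chain of at most $H$ free trunks, route that demand over its access paths and a shortest such chain.
2. Otherwise, let $w''$ be the price vector of the trunk account, and use the lengths $w''_g/u_g$. Choose the waiting demand whose hubs are closest, and join its clusters by a new trunk along a shortest path. Enter the load vector of $B$ copies of this path in the trunk account.

Rule 1 applies after every use of Rule 2, so the stage terminates.

We first bound the price of a trunk. The distance between the hubs of a waiting demand is at most the length of its two access paths plus the average length of its flow. By (5) and (8), these distances sum to at most

$$w''\cdot z^{\rm load}+w''\cdot x=O(\Gamma).$$

The smallest distance is therefore $O(\Gamma/\kappa)$, and each trunk has price $O(\Gamma B/\kappa)$.

Next we count the trunks. At most $H\kappa/B$ are full, since each demand uses at most $H$ of them. The free trunks form a graph on the clusters with no cycle of length at most $H$. Indeed, when the last trunk of such a cycle was opened, the others were free, and Rule 1 would have applied.

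This graph has at most $2p$ edges. Otherwise, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. Breadth-first search to depth $H/2$ in that subgraph would find more than $2^{H/2}\ge p$ distinct vertices.

So there are at most $(H+4)\kappa/B$ trunks, and Lemma 1 gives

$$\|z^{\rm trunk}\|=O(\Gamma\log N).\tag{9}$$

### 5.4. Proof of Theorem 2

At the end of a round, at most $\kappa/2$ demands are pending and at most $\kappa/4$ are waiting. The rest are routed, so there are $O(\log N)$ rounds.

Shorten all routes to simple paths, and suppose that $\nu_g$ routes of one round use $g$. Then $\nu_g/u_g\le z^{\rm load}_g+z^{\rm trunk}_g$. If $\nu_g>0$, then $z^{\rm tree}_g\ge1$ or $z^{\rm trunk}_g\ge B/u_g\ge1$. Hence

$$\lceil\nu_g/u_g\rceil\le z^{\rm tree}_g+z^{\rm load}_g+2z^{\rm trunk}_g.$$

Summing (8) and (9) over the rounds gives the bound $O(\Gamma\log^3N)$.

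The number of steps is polynomial. Each coordinate of an entry is an integer or an integer divided by $u_g$, so all prices have polynomial encoding length. □

## 6. Limits of the relaxation

Relative to (LP), the factor $\alpha$ must be almost logarithmic, and the term $\hat\tau$ cannot be dropped.

**Theorem 4.** *(a) There are arbitrarily large instances with $|F|=|T|=\hat\tau=1$ and all $d_v=2$ for which (LP) is feasible, but every design uses $\Omega(\log N/\log\log N)$ ports at some node. In these instances, every design with polylogarithmically many ports per node costs $\Omega(\log N/\log\log N)\,Z_{LP}$.*

*(b) For every $n\ge2$ there is a feasible instance with $N=O(n)$, two facility types and ports proportional to capacity, in which every design using at most $\beta d_v$ ports at each node $v$ costs at least $(n/\beta)Z_{LP}$.*

**Proof.** (a) Take the complete graph on $n$ nodes with one unit VP for each pair. The facility has capacity $n$, cost 1 and one port. Spread each VP evenly over its $n-1$ paths with at most two edges. Then $y_g=2/n$ satisfies (2)–(4), and so $Z_{LP}<n$.

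Consider a design with at most $\Delta\ge2$ ports per node. At most $2\Delta^t$ nodes are within $t$ links of a given node. Thus at least half of the VPs use more than $\log_\Delta(n/4)$ links, and the design has $\Omega(n\log_\Delta(n/4))$ links. It also has at most $n\Delta/2$ links. Both claims follow.

(b) Take $n$ unit VPs from $s$ to $t$, and $n$ internally disjoint branches $s,v_j,v'_j,t$. Let $b_1=\tau_1=n$ and $b_2=\tau_2=1$. The first two edges of a branch offer only type 2, at cost 0. The last edge offers only type 1, at cost 1. Each $v_j$ has two ports, and all other nodes have $n^2$.

Spreading each VP evenly, with $y_g=1/n$ on the last edges, shows that $Z_{LP}\le1$. With $2\beta$ ports at $v_j$, a branch carries at most $\beta$ VPs. So at least $n/\beta$ links of type 1 are needed. □

## 7. Concluding remarks

VPNDP has a bicriteria approximation that is polylogarithmic per bandwidth class, and it requires neither divisibility nor a common cost structure on the edges. The port guarantee is purely multiplicative when every $d_v\ge\hat\tau$. It is weak at nodes with far fewer than $\hat\tau$ ports, and Theorem 4(b) shows that this is inherent in (LP).

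The result is a worst-case bound with large constants, and we make no claim about its performance on networks as small as those in [11]. It would be useful to narrow the gap between Theorem 1 and Theorem 4(a), and to remove the factor $q$ by letting different bandwidth classes share links.

## Appendix A

### A.1. Proof of Theorem 1

**Proof.** Solve (LP). If it is infeasible, so is VPNDP. Otherwise let $(y,\phi)$ be an optimal solution.

Put two VPs in the same class if they have the same value of $\lfloor\log(\max T/a_i)\rfloor$ and the same set $\{f:b_f\ge a_i\}$. Both are monotone in $a_i$, and the set is nonempty. Hence there are at most $q$ classes.

Fix a class with largest bandwidth $a$. All its bandwidths exceed $a/2$. Keep only the options with $y_g>0$ and $b_g\ge a$, which include all options used by the flows of the class. Let $B$ be the least power of two that is at least $b_1/a$, and put

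$$u_g=\Big\lfloor\frac{b_g}a\Big\rfloor,\qquad x_g=4y_g,\qquad r_{0g}=\frac{c_g}{4Z_{LP}},\qquad r_{vg}=\frac{\tau_g}{4(d_v+\hat\tau)}\quad(g\in\delta(v)).$$

If $Z_{LP}=0$, all kept options have zero cost, and we put $r_0=0$.

We have $b_g/(2a)\le u_g\le B\le2b_1/a$. By (3), the flows of the class satisfy $\sum_i\phi^i_g\le2b_gy_g/a\le u_gx_g$. Together with (2) and (4), this gives (5). Also $\tau_gB/u_g\le4\tau_gb_1/b_g\le4\hat\tau$, which gives (6).

Apply Theorem 2. Install $\lceil\nu_g/u_g\rceil$ links of option $g$ for this class, and assign at most $u_g$ of its VPs to each link. Since $u_ga\le b_g$, the bin packing constraint holds. Summing the costs and the ports over the classes proves the first statement.

Now suppose that the multiplicities are given in binary. By averaging, identical VPs may share one flow in (LP), so the program has polynomial size. Consider a group of $n$ identical VPs in the class. On each path of weight $\lambda$ in their flow, route $B\lfloor n\lambda/B\rfloor$ of them immediately. Over all groups of the class, the number of VPs routed in this way through $g$ is a multiple of $B\ge u_g$, and it is at most $u_gx_g$. So at most $2x_g$ links suffice for them.

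Fewer than $B|A|$ VPs remain in each group. Divide them into fewer than $|A|$ bundles of size $B$, and at most one bundle for each smaller power of two. Every bundle keeps the original unit flow of its group.

The bundles of size $2^j$ form a normalized instance of polynomial size, with $u_g$ and $B$ divided by $2^j$. Apply Theorem 2 to each of these instances, of which there are at most $1+\log k$. The VPs of a bundle follow a common path, and they are assigned whole, at most $u_g$ to a link. This proves the second statement. □

### A.2. Proof of Theorem 3

**Proof.** Put $W(U)=\sum_{g\in A(U)}w_gx_g$. Start with $U=V$, and let $I$ be the set of all $m$ demands. Throughout, the demands of $I$ have flows inside $U$.

*Step 1: shrinking the instance.* Compute the potentials of Section 4.1 for $(U,I)$. If at least $\varepsilon|I|$ demands are central, go to Step 2.

Otherwise we cut the overlap graph into balls, using the growth rule of Seymour [17]. Choose a vertex of the remaining graph, and let $C_n$ be the ball of radius $n$ around it in that graph. Take the least $n$ with

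$$|C_{n+1}|\le|C_n|^{1-\varepsilon}|I|^\varepsilon.\tag{10}$$

Such an $n<\rho$ exists. Each failure of (10) multiplies $\ln(|I|/|C_n|)$ by less than $1-\varepsilon$. After $\rho$ failures, this quantity would be at most $e^{-\varepsilon\rho}\ln N\le(\ln N)/D\le\ln(4/3)$, contrary to Lemma 4. Record $C_n$, delete $C_{n+1}$, and repeat until the graph is empty.

Let $I_1,I_2,\dots$ be the recorded sets, and put $U_j=\bigcup_{i\in I_j}Z_i$. No edge of the overlap graph joins two recorded sets. So the $U_j$ are disjoint, and $\sum_jW(U_j)\le W(U)$. The deleted sets cover all peripheral demands, so (10) gives

$$\sum_j|I_j|^{1-\varepsilon}\ge(1-\varepsilon)|I|^{1-\varepsilon}.$$

Hence some $j$ satisfies

$$\frac{W(U_j)}{|I_j|^{1-\varepsilon}}\le\frac1{1-\varepsilon}\cdot\frac{W(U)}{|I|^{1-\varepsilon}}.\tag{11}$$

Both (10) and (11) can be tested exactly after raising them to the power $4D$.

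For each $i\in I_j$, discard the paths of its flow that leave $Z_i$. Such a path has $\ell$-length at most $L$, and $h_i$ rises along it from $0$ to more than $2L$. Its terms $(\Delta_gh_i-\ell_g)^+$ therefore sum to more than $L$. Since the flow is bounded by $x$, Lemma 2(a) shows that the discarded value is at most $\mathcal E(h_i)/L\le\varepsilon$. Replace $(U,I)$ by $(U_j,I_j)$ and repeat Step 1.

*Step 2: the central demands.* By Lemma 4, each replacement multiplies $|I|$ by less than $3/4$, so there are at most $D$ replacements. Every remaining flow thus has value at least $1/2-D\varepsilon=1/4$.

Let $J$ be the final set of central demands. We have $(1-\varepsilon)^{-D}\le4/3$ and $N^\varepsilon\le(4/3)^{1/4}$. With $|J|\ge\varepsilon|I|$, repeated use of (11) gives

$$W(U)\le2(w\cdot x)\frac{|I|}m\le8D\,(w\cdot x)\frac{|J|}m.\tag{12}$$

Let $X$ be the set of nodes that are ends of demands in $J$. Put $R'=R+4L$ and $\sigma=\varepsilon L/6$. Suppose that $h$ differs by at least $R'$ on two nodes of $X$. Then either $|h(s_i)-h(s_j)|\ge R$ for some $i,j\in J$, or $|h(s_i)-h(t_i)|\ge2L$ for some $i\in J$.

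In the first case $\mathcal E(h)\ge\sigma$ by Lemma 3. In the second case the terms $(\Delta_gh-\ell_g)^+$ sum to at least $L$ on every path in the flow of $i$, so $\mathcal E(h)\ge L/4\ge\sigma$. Thus every subset of $X$ with at least two nodes satisfies the hypothesis of Lemma 5.

*Step 3: building the tree.* We merge centers in phases, following Ravi [16]. Open an account on $A(U)$ with limit 2 and base $w/W(U)$. If $W(U)=0$, then $w$ vanishes on $A(U)$, and we use base $0$. Every price vector $w'$ of this account satisfies $\sum_{g\in A(U)}w'_gx_g\le2$.

Initially all nodes of $X$ are centers. A phase that starts with $n\ge2$ centers performs $\lceil n/4\rceil$ merges. For each merge, apply Lemma 5 with the current price vector to the centers not yet used in this phase. There are more than $n/2$ of them, and hence at least two. Enter the incidence vector of the resulting path in the account. It respects the limit 2 because $r_{vg}\le1$. Mark both ends of the path as used, and keep only one of them as a center.

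A phase has total price at most $\lceil n/4\rceil\cdot20R'/(n\sigma)\le10R'/\sigma$. After at most $D$ phases, one center remains. The total price is therefore

$$P\le10DR'/\sigma=O(\rho D^2)=O(\Gamma\log N).$$

A center takes part in at most one merge per phase. So in the union of the chosen paths, every node of $X$ is within $\ell$-distance $2DR'=O(\Gamma L)$ of the last center. Let $S$ be a shortest path tree from that center in the union. This gives property (1).

Lemma 1 gives $r_v(S)\le2\log|V|+2P$, which is property (2). It also gives $w(S)\le P\,W(U)$, and with (12) this is property (3). □

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares, On sparse spanners of weighted graphs, Discrete & Computational Geometry 9 (1993) 81–100.

[2] M. Andrews, Hardness of buy-at-bulk network design, in: Proceedings of FOCS, 2004.

[3] M. Andrews, S. Antonakopoulos, L. Zhang, Minimum-cost network design with (dis)economies of scale, in: Proceedings of FOCS, 2010.

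[4] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, C. Stein, Hallucination helps: Energy efficient virtual circuit routing, in: Proceedings of SODA, 2014.

[5] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, Journal of the ACM 44 (1997) 486–504.

[6] C. Chekuri, M. Hajiaghayi, G. Kortsarz, M.R. Salavatipour, Approximation algorithms for nonuniform buy-at-bulk network design, SIAM Journal on Computing 39 (2010) 1772–1798.

[7] C. Chekuri, R. Jain, Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing, arXiv:2404.16725, 2024.

[8] I. Gholami, M. Hajiaghayi, Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[9] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of the Society for Industrial and Applied Mathematics 9 (1961) 551–570.

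[10] J. Iglesias, R. Rajaraman, R. Ravi, R. Sundaram, Plane gossip: Approximating rumor spread in planar graphs, arXiv:1612.01492.

[11] J. Kang, K. Park, S. Park, ATM VP-based network design, European Journal of Operational Research 158 (2004) 555–569.

[12] R. Krishnaswamy, V. Nagarajan, K. Pruhs, C. Stein, Cluster before you hallucinate: Approximating node-capacitated network design and energy efficient routing, in: Proceedings of STOC, 2014; arXiv:1403.6207.

[13] L.C. Lau, J. Naor, M.R. Salavatipour, M. Singh, Survivable network design with degree or order constraints, SIAM Journal on Computing 39 (2009) 1062–1087.

[14] T.L. Magnanti, P. Mirchandani, R. Vachani, Modeling and solving the two-facility capacitated network loading problem, Operations Research 43 (1995) 142–157.

[15] A. Nikzad, R. Ravi, Sending secrets swiftly: Approximation algorithms for generalized multicast problems, in: Proceedings of ICALP, 2014.

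[16] R. Ravi, Rapid rumor ramification: Approximating the minimum broadcast time, in: Proceedings of FOCS, 1994.

[17] P.D. Seymour, Packing directed circuits fractionally, Combinatorica 15 (1995) 281–288.
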